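\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode,tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsMA}{\varepsilon^{\mathrm{MA}}}
\newcommand{\Xc}{\X_{\mathrm{common}}}
\newcommand{\Bint}{\B_{\mathrm{int}}}
\newcommand{\nudata}{\nu^{\mathrm{data}}}

\title{\textbf{Pool the Differences Too:\\ Multi-Objective Imitation without Agreement or Concentrability}}
\author{Claude}
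\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline imitation of $L$ Pareto-optimal experts from $N$ state-action pairs in an unknown Multi-Objective Markov Decision Process with $S$ states, $A$ actions and effective horizon $H$. The existing guarantee, for Multi-Output Augmented Behavioral Cloning (MA-BC), relies on agreement between the experts and degrades to $H^2SL/N$ when they disagree everywhere. We show that Pareto optimality alone allows data to be shared. With up to three objectives, our algorithm has average regret $\widetilde O(H^2(HSA+L)/N)$ for arbitrary, possibly stochastic, Pareto-optimal experts. Neither a concentrability coefficient nor the number of diverging states appears. For episodic problems with two objectives the bound improves to $\widetilde O(H^2(SA+L)/N)$, which we prove minimax optimal in $S,L,N,H$ up to logarithms. With many objectives, we show that the shared cost grows from $S$ to $S\sqrt{\min\{S,L,N/S\}}$, by upper and lower bounds that match up to logarithms for fixed $H$ and $A$. The same algorithm retains the MA-BC guarantee for every individual expert, up to a constant factor, unless all experts are identical. The results are statistical: the algorithm is not computationally efficient.
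\end{abstract}

\section{Introduction}

Demonstration datasets are often collected from many operators. Each contributes a few examples, and each balances objectives such as speed and safety in their own way. Sheebaelhamd, Viano, Cevher and Vernade \cite{source} model this situation by $L$ experts on the Pareto front of a Multi-Objective Markov Decision Process (MOMDP). They point out that cloning each expert separately wastes data (Failure I), and that cloning the merged data can produce a dominated policy (Failure II).

Their algorithm, MA-BC, shares the data at the states where no conflict has been observed. Suppose that the experts are deterministic, that expert $\ell$ provides $N_\ell$ of the $N$ samples, and that the experts fail to be unanimous at $K$ of the $S$ states. Their main result \cite[Theorem 3.1]{source} states that the $\ell$-th output is within
\begin{equation}\label{eq:source}
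\epsMA_\ell:=\frac{H^2}{e}\left(C_{\pi_\ell}\frac{S-K}{N}+\frac{K}{N_\ell}\right)
\end{equation}
of the Pareto front, where $H$ is the effective horizon and $C_{\pi_\ell}$ is a concentrability coefficient.

One dissenting expert is enough for a state to count towards $K$. Hence $K$ can only grow as experts are added, and at $K=S$ the bound is that of separate cloning. Even two types of driver, one fast and one cautious, may differ at every state. This leads to the following question.
\begin{tcolorbox}[colback=gray!10!white,colframe=gray!80!black,halign=center]
\emph{Can experts share their data even if they disagree at every state?}
\end{tcolorbox}

We show that they can. Our algorithm, Defensive Multi-Output Imitation (DMI), learns to avoid the actions that are costly for each expert. These actions have a short joint description, because all experts optimize combinations of the same objectives. The main obstacle is that the dynamics are unknown: a harmless deviation from an expert can lead to states about which the data say little. DMI controls this effect by testing its policies in deterministic simulators, at a cost nearly linear in $S$.

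\paragraph{Contributions and outline}
Section~\ref{sec:prelim} bounds the complexity of the sets of costly actions (Theorem~\ref{thm:sep}) and shows that MA-BC can fail however many experts contribute. Section~\ref{sec:algo} presents DMI and our main result (Theorem~\ref{thm:main}). For up to three objectives, it lowers the number of samples needed per expert for average accuracy $\eps$ from order $KH^2/\eps$ to order $H^2\log(2H)/\eps$, and it removes concentrability from the total. The same section gives rates for any number of objectives, and lower bounds (Theorem~\ref{thm:lower}). Appendix~\ref{app:related} discusses related work and the origin of our tools. Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{source}. The letter $c$ denotes a positive universal constant that may change from line to line.

\subsection{Multi-Objective Markov Decision Processes}

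\paragraph{Setup}
An MOMDP consists of a set $\X$ of $S$ states, a set $\A$ of $A$ actions, a transition kernel $P$, a discount $\gamma\in[0,1)$, an initial distribution $\nu_0$ and a reward $r:\X\times\A\to[0,1]^d$. Put $H=1/(1-\gamma)$, and let $\Pi$ be the set of stationary Markov policies. A policy $\pi$ has return $J(\pi)=\E_\pi\sum_{t\ge0}\gamma^tr(x_t,a_t)$ and action values $Q^\pi(x,a)\in[0,H]^d$. Its occupancy measure is $\mu^\pi(x,a)=(1-\gamma)\sum_t\gamma^t\mathbb P_\pi[x_t=x,a_t=a]$. The state marginal $\nu^\pi$ satisfies
\begin{equation}\label{eq:flow}
\nu^\pi(y)=(1-\gamma)\nu_0(y)+\gamma\sum_{x,a}\mu^\pi(x,a)P(y|x,a).
\end{equation}
A state is \emph{terminal} if it is absorbing and its reward does not depend on the action. The MOMDP is \emph{episodic} if no other state can be revisited, whatever the starting state and the policy. Layered finite-horizon problems are examples.

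\paragraph{Solution concept}
A random policy $\hat\pi$ is \emph{$\eps$-PF} if no $\pi\in\Pi$ has $J_i(\pi)\ge\E J_i(\hat\pi)+\eps$ for all $i$ with at least one inequality strict. A fixed policy that is $0$-PF is a \emph{PF-policy}. The experts $\pi_1,\dots,\pi_L$ are PF-policies, and they may be stochastic.

The attainable returns form a polytope, and every undominated point of a polytope maximizes a linear functional with positive coefficients \cite{isermann}. So each $\pi_\ell$ maximizes $w_\ell^\top J$ for some probability vector $w_\ell$ with positive entries. Fix any such \emph{weights}, which the learner does not know, and define the regret
\[
R_\ell(\pi)=w_\ell^\top\big(J(\pi_\ell)-J(\pi)\big).
\]
If $\E R_\ell(\hat\pi)\le\eps$, then $\hat\pi$ is $\eps$-PF: a policy violating the definition would have $w_\ell^\top J(\pi)>w_\ell^\top J(\pi_\ell)$. Small regret is the stronger requirement, since it also asks the output to respect the preferences of expert $\ell$.

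\paragraph{Structural properties}
Let $Q_\ell^\star,V_\ell^\star$ be the optimal value functions for the scalar reward $w_\ell^\top r$, and let $g_\ell(x,a)=V^\star_\ell(x)-Q^\star_\ell(x,a)\in[0,H]$ be the gap. Telescoping the Bellman equation gives
\begin{equation}\label{eq:gap}
R_\ell(\pi)=\E_\pi\sum_{t\ge0}\gamma^tg_\ell(x_t,a_t).
\end{equation}
In particular, $g_\ell$ vanishes on the support of $\mu^{\pi_\ell}$.

\begin{definition}[Separator]
A set $B\subseteq[L]\times\X\times\A$ is a \emph{$\delta$-separator} if
\[
\{(\ell,x,a):g_\ell(x,a)>\delta\}\subseteq B\subseteq\{(\ell,x,a):g_\ell(x,a)>0\}.
\]
For each integer $k\ge0$, let $\B_k$ be a smallest family that contains a $2^{-k}$-separator for every MOMDP with the given $\X,\A,\gamma,d$ and every choice of $w_1,\dots,w_L$.
\end{definition}

A separator contains all costly actions and no demonstrated action. Our structural result bounds the number of separators needed. Write $\iota=\log(3SALdH)$.

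\begin{theorem}[Few separators suffice]\label{thm:sep}
For every $k\ge0$ we have $\log|\B_k|\le SAL$, and
\begin{align}
\log|\B_k|&\le c\big(HSA\,2^k+L(k+\log(2H))\big)&&\text{if }d\le3,\label{eq:sep3}\\
\log|\B_k|&\le c(k+\iota)\big(SAd+L\min\{d,\iota H^24^k\}+SA\min\{S,\iota H^44^k\}\big)&&\text{for all }d.\label{eq:sepd}
\end{align}
\end{theorem}

\subsection{Imitation Learning in MOMDPs}

The learner knows $\X,\A,\gamma,d$, but not $P$, $r$ or $\nu_0$. It receives independent datasets $\D_1,\dots,\D_L$, where $\D_\ell$ consists of $N_\ell\ge2$ independent draws from $\mu^{\pi_\ell}$. It sees no rewards or next states and cannot interact with the environment. It outputs $\hat\pi_1,\dots,\hat\pi_L\in\Pi$. With $N=\sum_\ell N_\ell$, the individual and average regrets are
\[
\eps_\ell=\E R_\ell(\hat\pi_\ell),\qquad\bar\eps=\sum_{\ell=1}^L\frac{N_\ell}{N}\eps_\ell .
\]

\paragraph{Pooling the agreements}
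MA-BC trains its $\ell$-th policy by maximum likelihood on $\D_\ell$ together with all samples at states where no two experts were seen to differ. It acts uniformly at the remaining states. For deterministic experts, let $\Xc$ be the set of states where all experts agree, so that $K=S-|\Xc|$. Let $\nudata=\sum_jN_j\nu^{\pi_j}/N$. The coefficient $C_{\pi_\ell}$ in \eqref{eq:source} is the largest ratio $\nu^{\pi_\ell}(x)/\nudata(x)$ over $x\in\Xc$ with $\nudata(x)>0$.

The average of \eqref{eq:source} contains the term $H^2KL/(eN)$. The next result shows that the dependence on $K$ belongs to the algorithm and cannot be removed by a sharper analysis.

\begin{proposition}\label{prop:fail}
Let $L$ be even, $N_\ell=N/L\le S/4$ and $N\ge8S$. There is an MOMDP with two objectives and three actions, and there are deterministic PF experts with identical state occupancies, for which no output of MA-BC is $(H/7)$-PF.
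\end{proposition}

\begin{tcolorbox}[colback=red!10!white,colframe=red!70!black]
\textbf{Failure III:} Sharing only the undisputed data can require $\Omega(S)$ samples from every expert, no matter how many experts there are.
\end{tcolorbox}

\section{Defensive Multi-Output Imitation (DMI)}\label{sec:algo}

DMI maintains weights on a countable collection of tests. A \emph{test} $\theta=(B,f_1,\dots,f_\tau)$ consists of a set $B\subseteq[L]\times\X\times\A$ and $\tau\ge0$ maps $f_i:\X\times\A\to\X$. Given an index $\ell$ and a policy $\pi$, start from $(x_0,a_0)=(x,a)$ and simulate $x_i=f_i(x_{i-1},a_{i-1})$ and $a_i\sim\pi(\cdot|x_i)$. Define
\begin{gather*}
U^\pi_{\theta,\ell}(x,a)=\mathbb P\big[(\ell,x_i,a_i)\in B\text{ for some }0\le i\le\tau\big],\\
U^\pi_{\theta,\ell}(x)=\sum_a\pi(a|x)U^\pi_{\theta,\ell}(x,a),\qquad
F^\pi_{\theta,\ell}(x,a)=\frac{2-U^\pi_{\theta,\ell}(x,a)}{2-U^\pi_{\theta,\ell}(x)}.
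\end{gather*}
The factor $F^\pi_{\theta,\ell}(x,\cdot)$ takes values in $[1/2,2]$ and has mean one under $\pi(\cdot|x)$.

To define the initial weights, let $\Bint$ consist of the sets $B$ for which some ordering of $[L]$ makes all the sets $\{\ell:(\ell,x,a)\in B\}$ intervals, possibly empty. Thus $|\Bint|\le L!\,(L+1)^{2SA}$. Put
\begin{equation}\label{eq:prior}
q_0=\tfrac12\mathrm{Unif}(\Bint)+\sum_{k\ge0}2^{-k-2}\,\mathrm{Unif}(\B_k),\qquad
q(\theta)=q_0(B)\,\frac{S^{-SA\tau}+S^{-SA}\,\ind{f_1=\dots=f_\tau}}{2(\tau+1)(\tau+2)}.
\end{equation}
There are $S^{SA}$ maps from $\X\times\A$ to $\X$, so $\sum_\theta q(\theta)\le1$. The procedure is given in Algorithm~\ref{alg:main}. All its choices are resolved by fixed rules, and Lemma~\ref{lem:potential} shows that the required policy always exists.

\begin{algorithm}[t]
\caption{DMI: Defensive Multi-Output Imitation}\label{alg:main}
\begin{algorithmic}[1]
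\State Hold out $n_\ell=\lfloor N_\ell/2\rfloor$ samples of each $\D_\ell$ and run MA-BC on the rest.
\State Let $\tilde\pi_\ell(x)$ be a most likely action of its $\ell$-th output at $x$.
\State Let $\tilde\theta$ be the test with $\tau=0$ and set $\{(\ell,x,a):a\ne\tilde\pi_\ell(x)\}$. Set $W\gets q$.
\For{$\ell=1,\dots,L$}
\State $\lambda\gets1$.
\For{$t=1,\dots,n_\ell$}
\State Choose $\pi=\pi_{\ell,t}\in\Pi$ such that, for all $(x,a)$,
\[
G^\pi(x,a):=\frac{\sum_\theta W(\theta)F^\pi_{\theta,\ell}(x,a)}{\sum_\theta W(\theta)}-1+\lambda\big(F^\pi_{\tilde\theta,\ell}(x,a)-1\big)\le0.
\]
\State Read the $t$-th held-out sample $(x_{\ell,t},a_{\ell,t})$ of $\D_\ell$.
\State $W(\theta)\gets W(\theta)F^\pi_{\theta,\ell}(x_{\ell,t},a_{\ell,t})$ for all $\theta$, and $\lambda\gets\lambda F^\pi_{\tilde\theta,\ell}(x_{\ell,t},a_{\ell,t})$.
\EndFor
\EndFor
\State \textbf{Output:} for each $\ell$, a policy $\hat\pi_\ell$ drawn uniformly from $\pi_{\ell,1},\dots,\pi_{\ell,n_\ell}$.
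\end{algorithmic}
\end{algorithm}

\paragraph{The rationale behind DMI}
A test gains weight when the demonstrated action is less likely to lead into $B$ than the learner's action. As in defensive forecasting \cite{vovk}, the learner chooses its policy so that the total weight stays under control whatever it observes. Now take $B$ to be a separator and draw the maps from the true dynamics. We show that the expected log-gain of this random test is at least proportional to the discounted probability that the learner reaches $B$ \emph{along its own trajectory}. That probability must therefore be small on average. The maps have expected description length about $HSA\log S$, although $P$ has about $S^2A$ parameters. The additional test $\tilde\theta$ keeps the learner close to MA-BC whenever MA-BC predicts well.

\begin{theorem}\label{thm:main}
Let $\pi_1,\dots,\pi_L$ be arbitrary PF-policies. Each output $\hat\pi_\ell$ of DMI is $\eps_\ell$-PF, and the following hold for every valid choice of weights.
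\begin{enumerate}
\item[(a)] If $d\le3$, then
\[
\bar\eps\le cH^2\,\frac{HSA\log(2SL)+L\log(2H)}{N}.
\]
\item[(b)] If $d=2$ and the MOMDP is episodic, then
\[
\bar\eps\le cH^2\,\frac{(SA+L)\log(2SLH)}{N}.
\]
\item[(c)] For every $d$, with $M=\min\{S,L,\lceil N/S\rceil\}$,
\[
\bar\eps\le c\,\iota^{3/2}H^2\,\frac{SAd+H^2SA\sqrt M+L\min\{d,H\sqrt d\}}{N}.
\]
\item[(d)] If the experts are deterministic, then for every $\ell$,
\[
\eps_\ell\le\E\|J(\pi_\ell)-J(\hat\pi_\ell)\|_\infty\le5\epsMA_\ell+9H^2/N_\ell .
\]
The right-hand side is at most $30\,\epsMA_\ell$ whenever $K\ge1$.
\end{enumerate}
\end{theorem}

Part (a) translates into the following sample complexity.

\begin{corollary}\label{cor:main}
For $d\le3$, DMI has $\bar\eps\le\eps$ as soon as
\[
N\ge\frac{cH^3SA\log(2SL)}{\eps}\qquad\text{and}\qquad\frac NL\ge\frac{cH^2\log(2H)}{\eps}.
\]
\end{corollary}

The requirement per expert depends on neither $S$ nor $K$, whereas \cite[Corollary 3.1]{source} asks for order $KH^2/\eps$ samples from each expert. Consider the instance of Proposition~\ref{prop:fail} with $H$ and $\eps$ fixed and $S$ large. There MA-BC needs $\Omega(S)$ samples per expert, while DMI needs a constant number once $L$ is of order $S\log S$. Part (d) shows that this gain costs only a constant factor on the instances that favor MA-BC. Parts (a)--(c) also cover stochastic experts, for which \cite{source} gives a discussion but no rate.

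\paragraph{On the role of averaging}
A bound free of $K$ cannot hold for every individual expert. Take uniform transitions and initial distribution, actions $\pm$, unknown signs $\sigma_x$, and reward $(\ind{a=\sigma_x},\ind{a=+})$. Give expert $1$ the weights $(3/4,1/4)$ and all others $(1/4,3/4)$. The others always play $+$ and reveal nothing about $\sigma$. If $N_1\le S/2$, each state is missing from $\D_1$ with probability at least $1/2$, and a wrong action has gap at least $1/2$. Thus $\eps_1\ge H/8$ for some $\sigma$, however large $N$ is.

Theorem~\ref{thm:main} says that such outliers are rare: the experts with $\eps_\ell>t\bar\eps$ own at most a fraction $1/t$ of the data. If the experts are drawn independently from a population, have equal sample sizes and are indexed in random order, then by symmetry the bounds on $\bar\eps$ hold for the expected regret of each of them.

\paragraph{Are the rates optimal?}
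The lower bound of \cite[Theorem 3.2]{source} concerns one output among two experts, so it does not determine how the cost grows with $L$. We give lower bounds for the criterion $\bar\eps$.

\begin{theorem}\label{thm:lower}
Let $A=2$, $\gamma\ge1/2$, $S\ge10$ and $N_\ell=N/L$. In each of the following cases, for every offline algorithm there are an MOMDP, deterministic PF experts and valid weights for which the stated bound holds.
\begin{enumerate}
\item[(a)] If $d=2$ and $N\ge HS+H^2L$, then $\bar\eps\ge cH^2(S+L)/N$. The MOMDP can be taken episodic.
\item[(b)] If $\max\{2,1+\log_2M\}\le d\le\min\{S,L\}$ and $N\ge d(S+L)$, then
\[
\bar\eps\ge\frac{c}{\log^4S}\cdot\frac{Sd+S\sqrt M+L\sqrt d}{N}.
\]
\end{enumerate}
\end{theorem}

Up to logarithms and the dependence on $A$, part (b) of Theorem~\ref{thm:main} is therefore optimal. Part (a) is optimal up to one factor of $H$ in its first term, and part (c) is optimal for fixed $H$ in the stated range. In particular, the additive rate $(S+L)/N$ holds for three objectives but fails for logarithmically many.

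\section{Conclusions}

Pareto-optimal experts can share data without agreeing and without a coverage condition. With few objectives, the product $SL$ in the worst-case sample complexity becomes a sum. Three questions remain open. First, DMI sums over a very large collection of tests and solves a fixed-point problem, and we do not know a polynomial-time algorithm with the same rates. Second, we have not determined the optimal dependence on $A$, or on $H$ outside the episodic two-objective case. Third, our bounds do not identify the number of objectives at which the additive rate first fails.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Imitation from several experts}
The closest work is \cite{source}. We take from it the model, MA-BC, the rewards used in Proposition~\ref{prop:fail}, and the missing-mass calculation used in Theorem~\ref{thm:main}(d). It builds on the single-expert theory of \cite{rajaraman,foster}. Tran et al.\ \cite{tran} also pool agents with different rewards, with the aim of transferring to a new environment. They assume soft-optimal experts with low-rank logits and a coverage condition, and their analysis takes the dynamics as known. We need none of these assumptions. Averaging over tasks and splitting the cost into shared and task-specific parts is standard in multi-task learning \cite{baxter}.

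\paragraph{Imitation through rewards and values}
Multiplicative weights over candidate rewards were used by Syed and Schapire \cite{syed}. Joshi et al.\ \cite{joshi} obtain a $1/N$ rate from optimal demonstrations in contextual bandits, with a complexity governed by the reward class. Our tests with $\tau=0$ are a variant of their method, and the longer tests extend it to unknown dynamics. Moulin et al.\ \cite{moulin} evaluate critics of the learner's policy on expert data, as we do, and obtain $\eps^{-2}$ sample complexity under linear $Q^\pi$-realizability. Viano et al.\ \cite{viano} show that, if only the expert's value function is realizable, an offline learner must pay for the number of states or for the expert policy class. This is consistent with our bounds, in which the states are paid for jointly by all the experts.

\paragraph{Tools}
Choosing a prediction against which a weighted family of tests cannot gain is the idea of defensive forecasting \cite{vovk}. Appel and Kosoy \cite{appel} give a related online estimator for hypotheses that specify convex sets of distributions. Our fixed-point map is Nash's \cite{nash}. Writing an MDP as a mixture of deterministic simulators is the device behind PEGASUS \cite{pegasus}; for us the mixture appears only in the analysis, since the learner cannot sample from $P$. Theorem~\ref{thm:sep} uses Bronshtein's entropy bound \cite{bronshtein}, Maurey's sampling argument \cite{pisier}, and the observation that a sparse empirical model preserves optimal values \cite{kearns}. The lower bounds use the standard methods of Assouad and Fano, and the first construction adapts the rare-state idea of \cite{rajaraman}.

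\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
The family of all subsets gives $\log|\B_k|\le SAL$. For the other bounds, put $\delta=2^{-k}$. Suppose that $\|\hat Q_\ell-Q_\ell^\star\|_\infty\le\delta/4$ for all $\ell$. Then $\hat g_\ell(x,a)=\max_b\hat Q_\ell(x,b)-\hat Q_\ell(x,a)$ is within $\delta/2$ of $g_\ell(x,a)$, so $\{(\ell,x,a):\hat g_\ell(x,a)>\delta/2\}$ is a $\delta$-separator. It suffices to find such a $\hat Q$ in a small family that does not depend on the instance.

\emph{At most three objectives.} Adding coordinates of weight zero, assume $d=3$. For $v\in[0,1]^2$ define
\[
\psi_{x,a}(v)=H^{-1}\max_{\pi\in\Pi}\ (v_1,v_2,1-v_1-v_2)\cdot Q^\pi(x,a).
\]
This maximum of affine functions is convex, bounded by $3$ in absolute value, and $2$-Lipschitz. By Bronshtein's theorem \cite[Theorem 6]{bronshtein}, the class of all such functions on $[0,1]^2$ has, for $0<\eta\le1$, an $\eta$-net in the supremum norm of log-cardinality at most $c/\eta$.

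Take $\eta=\delta/(8H)$ and let $\hat\psi_{x,a}$ be a net point within $\eta$ of $\psi_{x,a}$. Round $v_\ell=(w_{\ell,1},w_{\ell,2})$ to a point $\hat v_\ell$ at distance at most $\eta/2$, in a fixed grid of $c/\eta^2$ points. Since $Q^\star_\ell(x,a)=H\psi_{x,a}(v_\ell)$, the estimate $\hat Q_\ell(x,a)=H\hat\psi_{x,a}(\hat v_\ell)$ has error at most $2H\eta=\delta/4$. It is determined by $SA$ net points and $L$ grid points. This proves \eqref{eq:sep3}.

\emph{Any number of objectives.} Call a probability vector an \emph{$m$-type} if its entries are multiples of $1/m$. The number of $m$-types on $n$ points is at most
\[
\min\{n^m,(m+1)^n\}\le(m+n)^{\min\{m,n\}}.
\]
Consider a distribution $p$ and $j$ functions with values in $[0,b]$, and let $m\ge b^2\log(4j)/(2\eta^2)$. By Hoeffding's inequality and a union bound, the empirical distribution of $m$ draws from $p$ reproduces all $j$ means within $\eta$ with probability at least $1/2$. Hence some $m$-type does so.

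Now set $\eta=\delta/(12H)$, $m_w=\lceil\log(4SA)/(2\eta^2)\rceil$ and $m_P=\lceil H^2\log(4L)/(2\eta^2)\rceil$. Choose
\begin{itemize}
\item a reward $\hat r$ with entries in $\eta\mathbb Z\cap[0,1]$ and $\|\hat r-r\|_\infty\le\eta$;
\item for each $\ell$, an $m_w$-type $\hat w_\ell$ with $|(\hat w_\ell-w_\ell)^\top r(x,a)|\le\eta$ for all $(x,a)$;
\item for each $(x,a)$, an $m_P$-type $\hat P(\cdot|x,a)$ with $|\sum_y(\hat P-P)(y|x,a)V^\star_\ell(y)|\le\eta$ for all $\ell$.
\end{itemize}
Let $\hat Q_\ell$ be the optimal action value for the kernel $\hat P$ and reward $\hat w_\ell^\top\hat r$. The Bellman optimality operator of this model moves $Q^\star_\ell$ by at most $3\eta$. It is a $\gamma$-contraction, so $\|\hat Q_\ell-Q^\star_\ell\|_\infty\le3H\eta=\delta/4$. The logarithm of the number of possible choices is at most
\[
SAd\log(1+1/\eta)+L\min\{d,m_w\}\log(d+m_w)+SA\min\{S,m_P\}\log(S+m_P).
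\]
Here $m_w\le c\iota H^24^k$, $m_P\le c\iota H^44^k$, and each logarithm is at most $c(k+\iota)$. This proves \eqref{eq:sepd}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
Let the initial distribution and all transitions be uniform. At every state, give the three actions the rewards $(1,0)$, $(0,1)$ and $(5/6,5/6)$. Half of the experts always take the first action and the others always take the second. Both are PF-policies.

Fix $\ell$ and $x$. The state $x$ appears in $\D_\ell$ with probability at most $1/4$. Each half of the experts misses it with probability $(1-1/S)^{N/2}\le e^{-4}$. So with probability at least $3/4-2e^{-4}>2/3$, a conflict is observed at $x$ while $x$ is absent from $\D_\ell$. In that event the $\ell$-th output acts uniformly at $x$ and earns $(11/18,11/18)$.

Switch to the third action at all such states. Both coordinates of the expected return increase by at least $\frac23\cdot\frac29H>H/7$. Since $J$ is linear in $\pi$ in this MOMDP, the mean of the modified policy is an element of $\Pi$ that attains the improved return.
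\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that the algorithm is well defined and that its weights stay bounded.

\begin{lemma}[Bounded weights]\label{lem:potential}
In every round some $\pi\in\Pi$ satisfies $G^\pi\le0$. On every dataset, $\lambda\le4$ throughout the run, and the final weights satisfy $\sum_\theta W(\theta)\le e^L$.
\end{lemma}

\begin{proof}
Let $\bar F^\pi$ denote the $W$-weighted average appearing in $G^\pi$. Each $F^\pi_{\theta,\ell}$ is continuous in $\pi$ and bounded by $2$, and $W$ is summable. So $G^\pi$ is continuous in $\pi$. Moreover $\sum_a\pi(a|x)G^\pi(x,a)=0$ for every $x$. By Brouwer's theorem, the map
\[
\pi(a|x)\longmapsto\frac{\pi(a|x)+G^\pi(x,a)_+}{1+\sum_bG^\pi(x,b)_+}
\]
has a fixed point in $\Pi$. At this point $\pi(a|x)\sum_bG^\pi(x,b)_+=G^\pi(x,a)_+$. If the sum were positive at some $x$, then $G^\pi(x,\cdot)$ would be positive on the support of $\pi(\cdot|x)$, contradicting its zero mean. Hence $G^\pi\le0$.

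If $\lambda\le2$ before a round, then $\lambda\le4$ after it. Suppose that $\lambda>2$, and let $a\ne\tilde a:=\tilde\pi_\ell(x)$. The definition of $F$ gives
\[
F^\pi_{\tilde\theta,\ell}(x,\tilde a)-F^\pi_{\tilde\theta,\ell}(x,a)\ge\tfrac12,\qquad|\bar F^\pi(x,\tilde a)-\bar F^\pi(x,a)|\le1.
\]
Therefore $G^\pi(x,a)\le G^\pi(x,\tilde a)+1-\lambda/2<0$. As $G^\pi(x,\cdot)$ is nonpositive with mean zero, $\pi(a|x)=0$. Thus $\pi=\tilde\pi_\ell$, so $F^\pi_{\tilde\theta,\ell}\le1$ and $\lambda$ does not increase. This proves $\lambda\le4$.

Finally, a round multiplies the total weight by the value $\bar F$ of $\bar F^\pi$ at the sample. The condition $G^\pi\le0$ gives $\log\bar F\le\bar F-1\le\lambda_{\mathrm{before}}-\lambda_{\mathrm{after}}$. These differences sum to at most $1$ over the rounds of each expert, and the initial total weight is at most $1$.
\end{proof}

Let $\varphi(u)=-\log(1-u/2)$ for $u\in[0,1]$. Then $\varphi(0)=0$, $\varphi(u)\ge u/2$, and
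\begin{equation}\label{eq:logF}
\log F^\pi_{\theta,\ell}(x,a)=\varphi\big(U^\pi_{\theta,\ell}(x)\big)-\varphi\big(U^\pi_{\theta,\ell}(x,a)\big).
\end{equation}
Call a random test $\theta$, independent of the data and the algorithm, \emph{faithful} if
\begin{equation}\label{eq:faithful}
\E_\theta\,\varphi\big(U^\pi_{\theta,\ell}(x,a)\big)=\gamma\sum_yP(y|x,a)\,\E_\theta\,\varphi\big(U^\pi_{\theta,\ell}(y)\big)
\end{equation}
for all $\ell$, all $\pi\in\Pi$ and all $(x,a)$ in the support of $\mu^{\pi_\ell}$. Its law may depend on the true instance. The next lemma turns information at the experts' states into a guarantee along the learner's trajectories.

\begin{lemma}[Avoidance]\label{lem:avoid}
Let $\theta$ be faithful and put $u_\ell(\pi)=\sum_x\nu_0(x)\E_\theta U^\pi_{\theta,\ell}(x)$. Then
\[
\sum_\ell N_\ell\,\E u_\ell(\hat\pi_\ell)\le6H\Big(L+\E_\theta\log\frac1{q(\theta)}\Big).
\]
\end{lemma}

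\begin{proof}
By Lemma~\ref{lem:potential}, the final weight of every test is at most $e^L$. Hence, for every dataset and every $\theta$,
\begin{equation}\label{eq:pathwise}
\sum_\ell\sum_{t=1}^{n_\ell}\log F^{\pi_{\ell,t}}_{\theta,\ell}(x_{\ell,t},a_{\ell,t})\le L+\log\frac1{q(\theta)}.
\end{equation}
Fix a round and condition on the data used before it. Then $\pi=\pi_{\ell,t}$ is fixed, and the new sample has law $\mu^{\pi_\ell}$ and is independent of $\theta$. Put $\Phi(x)=\E_\theta\varphi(U^\pi_{\theta,\ell}(x))$. By \eqref{eq:logF}, \eqref{eq:faithful} and \eqref{eq:flow}, the corresponding term of \eqref{eq:pathwise} has conditional mean
\[
\sum_{x,a}\mu^{\pi_\ell}(x,a)\Big(\Phi(x)-\gamma\sum_yP(y|x,a)\Phi(y)\Big)=(1-\gamma)\sum_x\nu_0(x)\Phi(x)\ge\frac{u_\ell(\pi)}{2H}.
\]
Take expectations in \eqref{eq:pathwise}. The claim follows from $\sum_t\E u_\ell(\pi_{\ell,t})=n_\ell\E u_\ell(\hat\pi_\ell)$ and $N_\ell\le3n_\ell$.
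\end{proof}

In the rest of the proof, the length of a random test has the law $\mathbb P[\tau=j]=(1-\gamma)\gamma^j$, $j\ge0$, and is independent of the other random choices. Thus $\E\tau=H-1$, and Jensen's inequality gives
\begin{equation}\label{eq:tau}
\E\log\big((\tau+1)(\tau+2)\big)\le2\log(H+1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:prelim} showed that $\hat\pi_\ell$ is $\eps_\ell$-PF. It remains to bound the regrets.

\textbf{Step 1: regret is controlled by hitting times.}
For each $k\ge0$, fix a $2^{-k}$-separator $B_k\in\B_k$ of the true instance. For given $\ell$ and $\pi$, let $T_k$ be the first time at which $(\ell,x_t,a_t)\in B_k$ in the true MOMDP, with $\gamma^\infty=0$. We split the sum in \eqref{eq:gap} at $T_0$. By the Markov property, the times $t\ge T_0$ contribute
\[
\E_\pi\Big[\gamma^{T_0}\big(V_\ell^\star(x_{T_0})-w_\ell^\top Q^\pi(x_{T_0},a_{T_0})\big)\Big]\le H\,\E_\pi\gamma^{T_0}.
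\]
Before $T_0$ all gaps are at most $1$. Every $g\in[0,1]$ satisfies $g\le\sum_{k\ge1}2^{-k}\ind{g>2^{-k}}$, and $\sum_t\gamma^t\ind{g_\ell(x_t,a_t)>2^{-k}}\le H\gamma^{T_k}$. Consequently,
\begin{equation}\label{eq:peel}
R_\ell(\pi)\le H\sum_{k\ge0}2^{-k}\,\E_\pi\gamma^{T_k}.
\end{equation}

\textbf{Step 2: a faithful test for each separator.}
Fix $k$ and let $\theta=(B_k,f_1,\dots,f_\tau)$, where the values $f_i(x,a)\sim P(\cdot|x,a)$ are all independent. Let $(x,a)$ be in the support of $\mu^{\pi_\ell}$. Then $g_\ell(x,a)=0$, so $(\ell,x,a)\notin B_k$ and
\begin{equation}\label{eq:shift}
U^\pi_{\theta,\ell}(x,a)=\ind{\tau\ge1}\,U^\pi_{\theta',\ell}(f_1(x,a)),
\end{equation}
where $\theta'$ is $\theta$ with its first map removed. The event $\tau\ge1$ has probability $\gamma$. Conditionally on it, $\theta'$ has the law of $\theta$ and is independent of $f_1$. Applying $\varphi$ and taking expectations proves \eqref{eq:faithful}.

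Each map is used at a single time step. After averaging over the maps, the simulation is therefore a true trajectory stopped at time $\tau$. This gives $u_\ell(\pi)=\mathbb P[T_k\le\tau]=\E_\pi\gamma^{T_k}$. By \eqref{eq:prior} and \eqref{eq:tau},
\[
\E_\theta\log\frac1{q(\theta)}\le\log|\B_k|+(k+3)\log2+2\log(H+1)+(H-1)SA\log S.
\]
We also have the trivial bound $\sum_\ell N_\ell\E u_\ell(\hat\pi_\ell)\le N$. Put $E_k=\min\{N,\log|\B_k|\}$. Lemma~\ref{lem:avoid} and \eqref{eq:peel} yield
\begin{equation}\label{eq:master}
N\bar\eps\le cH^2\Big(L+HSA\log(2S)+\sum_{k\ge0}2^{-k}E_k\Big).
\end{equation}

\textbf{Step 3: parts (a) and (c).}
For $d\le3$, use \eqref{eq:sep3} when $2^k\le L$ and $E_k\le SAL$ otherwise. Then
\[
\sum_k2^{-k}E_k\le c\big(HSA\log(2L)+L\log(2H)\big)+2SA,
\]
and \eqref{eq:master} gives (a).

For general $d$, we have $E_k\le SA\min\{L,\lceil N/S\rceil\}$. Together with \eqref{eq:sepd}, this implies
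\[
E_k\le c(k+\iota)\big(SAd+L\min\{d,\iota H^24^k\}+SA\min\{M,\iota H^44^k\}\big).
\]
For $b\ge1$ and $1\le m\le e^\iota$, we claim that
\[
\sum_{k\ge0}2^{-k}(k+\iota)\min\{m,b4^k\}\le c\iota\min\{m,\sqrt{bm}\}.
\]
The bound $c\iota m$ is immediate, and it settles the case $m\le b$. If $m>b$, let $k_0=\lceil\log_2\sqrt{m/b}\rceil\le c\iota$. The terms with $k<k_0$ sum to at most $c\iota b2^{k_0}$ and the others to at most $c\iota m2^{-k_0}$. Both are at most $c\iota\sqrt{bm}$. Applying the claim with $(m,b)=(d,\iota H^2)$ and $(M,\iota H^4)$, and substituting in \eqref{eq:master}, gives (c).

\textbf{Step 4: part (b).}
Here we use a single map and a random set. For this construction only, number the experts in increasing order of $w_{\ell,1}$. For two objectives, the optimal values and action values are $H$-Lipschitz in the first weight. So for each $(x,a)$, the sequence $\ell\mapsto g_\ell(x,a)$ has total variation at most $2H$.

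For a nonempty interval $I\subseteq[L]$, let $p_{x,a}(I)$ be the Lebesgue measure of the levels $z\ge0$ at which $I$ is a maximal interval of $\{\ell:g_\ell(x,a)>z\}$. Then $\sum_{I\ni\ell}p_{x,a}(I)=g_\ell(x,a)$. Counting intervals by their left endpoints gives
\[
\sum_Ip_{x,a}(I)=g_1(x,a)+\sum_{\ell<L}\big(g_{\ell+1}(x,a)-g_\ell(x,a)\big)_+\le3H.
\]
Independently for each $(x,a)$, let $I_{x,a}$ equal $I$ with probability $p_{x,a}(I)/(3H)$ and be empty otherwise. The set $B=\{(\ell,x,a):\ell\in I_{x,a}\}$ belongs to $\Bint$, and
\[
\kappa_\ell(x,a):=\mathbb P[(\ell,x,a)\in B]=g_\ell(x,a)/(3H).
\]
Independently of $B$, draw one map $f$ with independent values $f(x,a)\sim P(\cdot|x,a)$. Let $\theta=(B,f,\dots,f)$, with $\tau$ copies of $f$.

Given $\tau\ge1$, the shortened test $\theta'$ again has the law of $\theta$. Moreover, if $P(y|x,a)>0$, then $U^\pi_{\theta',\ell}(y)$ is independent of the pair $(f(x,a),I_{x,a})$. For terminal $x$ this holds because the pair equals $(x,\emptyset)$ almost surely. For any other $x$ it holds because $x$ cannot be reached from $y$. On the support of $\mu^{\pi_\ell}$ we have $\kappa_\ell=0$, so \eqref{eq:shift} holds almost surely and $\theta$ is faithful.

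Fix $\ell$ and $\pi$. Write $u(x,a)=\E_\theta U^\pi_{\theta,\ell}(x,a)$ and $D(x,a)=V^\star_\ell(x)-w_\ell^\top Q^\pi(x,a)\in[0,H]$. Let $(P^\pi v)(x,a)=\sum_{y,b}P(y|x,a)\pi(b|y)v(y,b)$. The independence just shown and the Bellman equations give, respectively,
\[
u=\kappa_\ell+(1-\kappa_\ell)\gamma P^\pi u,\qquad
D=g_\ell+\gamma P^\pi D\le4H\kappa_\ell+(1-\kappa_\ell)\gamma P^\pi D.
\]
Hence $\|(D-4Hu)_+\|_\infty\le\gamma\|(D-4Hu)_+\|_\infty$, so $D\le4Hu$. Averaging over the initial state and action yields $R_\ell(\pi)\le4Hu_\ell(\pi)$. Finally,
\[
\E_\theta\log\frac1{q(\theta)}\le\log(4|\Bint|)+2\log(H+1)+SA\log S\le c(SA+L)\log(2SLH),
\]
and Lemma~\ref{lem:avoid} proves (b).

\textbf{Step 5: part (d).}
Let $\tilde e=\E\sum_x\nu^{\pi_\ell}(x)\ind{\tilde\pi_\ell(x)\ne\pi_\ell(x)}$. We bound it as in \cite{source}. MA-BC receives at least $N_j/2$ samples from each expert $j$. The action $\tilde\pi_\ell(x)$ is correct if expert $\ell$ is seen at $x$, or if $x\in\Xc$ and any expert is seen there. Using $pe^{-np}\le1/(en)$,
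\[
\tilde e\le\sum_{x\in\Xc}C_{\pi_\ell}\nudata(x)e^{-N\nudata(x)/2}+\sum_{x\notin\Xc}\nu^{\pi_\ell}(x)e^{-N_\ell\nu^{\pi_\ell}(x)/2}\le\frac{2\epsMA_\ell}{H^2}.
\]
Let $p_t=1-\pi_{\ell,t}(\tilde\pi_\ell(x_{\ell,t})|x_{\ell,t})$. After the rounds of expert $\ell$ we have $\lambda\le4$. By \eqref{eq:logF},
\[
\frac12\sum_tp_t\le\sum_t\varphi(p_t)\le\log4+(\log2)\sum_t\ind{a_{\ell,t}\ne\tilde\pi_\ell(x_{\ell,t})}.
\]
Each indicator has mean $\tilde e$. An action can differ from $\pi_\ell(x)$ only if it differs from $\tilde\pi_\ell(x)$ or $\tilde\pi_\ell(x)\ne\pi_\ell(x)$. Therefore
\[
\E\sum_x\nu^{\pi_\ell}(x)\big(1-\hat\pi_\ell(\pi_\ell(x)|x)\big)\le\tilde e+\frac1{n_\ell}\sum_t\E p_t\le(1+2\log2)\tilde e+\frac{2\log4}{n_\ell}\le\frac{5\epsMA_\ell}{H^2}+\frac9{N_\ell}.
\]
For every $\pi$, equation \eqref{eq:flow} gives the performance difference identity
\[
J(\pi_\ell)-J(\pi)=H\sum_x\nu^{\pi_\ell}(x)\Big(Q^\pi(x,\pi_\ell(x))-\sum_a\pi(a|x)Q^\pi(x,a)\Big).
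\]
The bracket has supremum norm at most $H(1-\pi(\pi_\ell(x)|x))$, which proves the bound in (d). If $K\ge1$, then $H^2/N_\ell\le e\,\epsMA_\ell$, and $5+9e<30$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Proof intuition}
We build one family of instances for each term and use the largest. The main construction gives the term $S\sqrt M$. A few objectives suffice to make the optimal values of some auxiliary states span all functions on about $M$ groups of experts. Random transitions into these states can then encode a separate preferred action for every state and every group, with gaps of about $1/\sqrt M$.

Throughout, the actions are $\pm1$ and experts play $+1$ at terminal states. Unspecified rewards are zero, and unused states are terminal and unreachable. Every expert is optimal for positive weights and is therefore a PF-policy. Hidden signs $\sigma$ are drawn independently and uniformly. A lower bound on the average over $\sigma$ then holds for some fixed $\sigma$.

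\begin{proof}[Proof of part (a)]
Both constructions have two terminal states $y_+$ and $y_-$. We use the two-point bound: if flipping one sign always changes the law of the data by at most $1/2$ in total variation, then every guess of that sign errs with probability at least $1/4$.

\textbf{The term $H^2S/N$.}
Give $y_+$ the reward $(1,1)$, and give every expert the weights $(1/2,1/2)$. Each of the $S-2$ nonterminal states $x$ has initial probability $\rho=H/(2N)$, and the remaining mass is on $y_+$. At $x$, action $\sigma_x$ leads to $y_+$ and the other action leads to $y_-$. All experts play $\sigma_x$.

Flipping $\sigma_x$ changes only the action recorded at $x$, whose occupancy is $\rho/H=1/(2N)$. So the total variation is at most $1/2$. A wrong action at $x$ costs $\rho\gamma H$, and hence $\bar\eps\ge(S-2)\gamma H^2/(8N)$.

\textbf{The term $H^2L/N$.}
Let $n=N/L\ge H^2$ and $\rho=H/(16n)$. Give $y_+$ and $y_-$ the rewards $(1,0)$ and $(0,1)$, and initial probability $b=(1-\rho)/2\ge1/4$ each. A third state $x$ has initial probability $\rho$, and action $\pm1$ leads from it to $y_\pm$. Expert $\ell$ has weights $(1/2+\sigma_\ell/4,\,1/2-\sigma_\ell/4)$ and plays $\sigma_\ell$ at $x$.

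Its occupancy measure puts mass $\rho/H$ on $(x,\sigma_\ell)$, mass $b+\gamma\rho$ on $y_{\sigma_\ell}$ and mass $b$ on $y_{-\sigma_\ell}$. The two possible measures $\mu,\mu'$ satisfy
\[
\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2=\frac{2\rho}H+2\big(\sqrt{b+\gamma\rho}-\sqrt b\big)^2\le\frac{2\rho}H+2\rho^2\le\frac1{4n}.
\]
This squared Hellinger distance is subadditive over independent samples and bounds the squared total variation. The other datasets do not depend on $\sigma_\ell$, so the two-point bound applies. A wrong action costs $\rho\gamma H/2$, and hence $\bar\eps\ge\gamma H^2L/(128N)$.
\end{proof}

The constructions for part (b) share a template. There are $s$ \emph{decision states}, and the experts are divided into $m\le L$ groups, each of size at least $\lfloor L/m\rfloor$. We require $sm\le N$. The instance is indexed by $\sigma\in\{\pm1\}^{s\times m}$. With $\rho=sm/(8N\log(2S))$, the initial distribution puts mass $\rho/s$ on each decision state and mass $1-\rho$ on a terminal sink. From a decision state, every trajectory enters the sink after a fixed number of steps that does not depend on $\sigma$.

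\begin{lemma}\label{lem:fano}
Suppose that $g_\ell(x,-\sigma_{x,j})\ge\beta$ for every $\sigma$, every decision state $x$, every group $j$ and every expert $\ell$ in that group. Then every algorithm has $\bar\eps\ge\beta sm/(64N\log(2S))$ for some $\sigma$.
\end{lemma}

\begin{proof}
The set of indices of the samples that fall outside the sink is independent of $\sigma$, and its expected size is at most $N\rho$. Given this set, each of these samples takes at most $2S$ values and all other samples are determined. So the mutual information between $\sigma$ and the data $\D$ satisfies $I(\sigma;\D)\le N\rho\log(2S)=sm/8$.

Guess $\sigma_{x,j}$ by drawing an expert $\ell$ uniformly from group $j$ and an action from $\hat\pi_\ell(\cdot|x)$. Let $p_{x,j}$ be the error probability, let $\bar p$ be the mean of these probabilities, and let $h$ be the binary entropy. Independence of the signs, Fano's inequality and concavity give
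\[
I(\sigma;\D)\ge\sum_{x,j}I(\sigma_{x,j};\D)\ge\sum_{x,j}\big(\log2-h(p_{x,j})\big)\ge sm\big(\log2-h(\bar p)\big).
\]
Since $\log2-h(1/4)>1/8$, we have $\bar p\ge1/4$. Each group contains at least a fraction $1/(2m)$ of the experts. Keeping only the term $t=0$ of \eqref{eq:gap}, the average of $\bar\eps$ over $\sigma$ is at least
\[
\frac1{2m}\cdot\frac{\rho\beta}s\sum_{x,j}p_{x,j}\ge\frac{\rho\beta}8.\qedhere
\]
\end{proof}

For $T,z\subseteq[k]$, write $\chi_T(z)=(-1)^{|T\cap z|}$. These functions form an orthonormal basis under the uniform measure on $z$. By Parseval's identity and Cauchy--Schwarz, every $\pm1$-valued function of $z$ can be written as
\begin{equation}\label{eq:walsh}
\sum_T\alpha_T\chi_T(z)\qquad\text{with}\qquad\sum_T|\alpha_T|\le2^{k/2}.
\end{equation}

\begin{proof}[Proof of part (b)]
In the first two constructions, decision states lead directly to the sink, and $sm\le N$ follows from $N\ge d(S+L)$.

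\textbf{The term $Sd/N$.}
Take $s=S-1$, $m=d$ and $r_i(x,a)=\ind{a=\sigma_{x,i}}$. Group $j$ has weights $\frac34e_j+\frac1{4d}\mathbf1$, where $e_j$ is the $j$-th unit vector. Lemma~\ref{lem:fano} applies with $\beta=1/2$ and gives $\bar\eps\ge cSd/(N\log S)$.

\textbf{The term $L\sqrt d/N$.}
Take $m=L$ and $s=2^k\in(d/4,d/2]$. Label the decision states by the subsets of $[k]$, and label $2s$ of the objectives by pairs $(T,\pm)$. Set $r_{T,\pm}(x,a)=(1\pm a\chi_T(x))/2$. For expert $\ell$, expand $x\mapsto\sigma_{x,\ell}$ as in \eqref{eq:walsh} and put weight $(\pm\alpha_T)_+/(2\sqrt s)$ on $(T,\pm)$. This uses total weight at most $1/2$. Spread the remainder evenly over all $d$ objectives. Then
\[
w_\ell^\top\big(r(x,+1)-r(x,-1)\big)=\frac{\sigma_{x,\ell}}{2\sqrt s}.
\]
Lemma~\ref{lem:fano} with $\beta=1/(2\sqrt s)$ gives $\bar\eps\ge cL\sqrt d/(N\log S)$.

\textbf{The term $S\sqrt M/N$.}
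Let $k$ be the largest integer with $2^k\le M$ and $k2^k+3\le S/2$. The assumptions give $M\ge2$ and $1\le k\le d-1$. Put $m=2^k$ and $s=\lfloor S/2\rfloor$. Maximality of $k$ gives $m\ge cM/\log S$, and $sm\le(S/2)\lceil N/S\rceil\le N$.

Label the groups by the subsets $z\subseteq[k]$. Group $z$ puts weight $(1+\ind{i\in z})/(4k)$ on each objective $i\le k$, and spreads the remainder evenly over the other objectives. Write $V_z,Q_z$ for its optimal value functions.

We add $km+2$ auxiliary states, all of which lead to the sink. The states $y_0$ and $y_1$ have rewards $\mathbf0$ and $\mathbf1$, so their values are $0$ and $1$. For $T\subseteq[k]$ and $0\le i<k$, the state $y_{T,i}$ pays the indicator vector of $T$ under action $+1$, and pays $\frac{|T|+i}{4k}\mathbf1$ under action $-1$. Thus $4kV_z(y_{T,i})=|T|+\max\{|T\cap z|,i\}$, that is,
\[
(|T\cap z|-i)_+=4k\,V_z(y_{T,i})-(|T|+i)\,V_z(y_1).
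\]
The absolute values of the two coefficients sum to at most $6k$. For integers $0\le j\le k$ we have
\[
(-1)^j=1-2j+4\sum_{i=1}^{k-1}(-1)^{i+1}(j-i)_+,
\]
because both sides agree at $j=0,1$ and have the same second differences. Take $j=|T\cap z|$. It follows that $\chi_T(z)$ is a linear combination of the values $V_z(y)$, with coefficients that do not depend on $z$ and whose absolute values sum to at most $1+(4k-2)6k\le24k^2$.

By \eqref{eq:walsh}, for each decision state $x$ there are therefore coefficients $\alpha_{x,y}$ with
\[
\sigma_{x,z}=\sum_{y\ne y_0}\alpha_{x,y}V_z(y)\quad\text{for all }z,\qquad\sum_{y\ne y_0}|\alpha_{x,y}|\le Z:=24k^2\sqrt m,
\]
where $y$ ranges over the auxiliary states. Set $P(y|x,\pm1)=(\pm\alpha_{x,y})_+/Z$, and send the remaining probability to $y_0$. Then
\[
Q_z(x,+1)-Q_z(x,-1)=\gamma\sigma_{x,z}/Z.
\]
Let each expert follow any deterministic optimal policy that plays $+1$ at terminal states. The construction uses $s+km+3\le S$ states, and every trajectory from a decision state enters the sink after two steps. Lemma~\ref{lem:fano} with $\beta=\gamma/Z$ gives
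\[
\bar\eps\ge\frac{cS\sqrt m}{k^2N\log S}\ge\frac{cS\sqrt M}{N\log^4S}.
\]
The largest of the three bounds is at least a third of their sum, which completes the proof.
\end{proof}

\end{document}
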